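# Pricing Bermudan options – A random section approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bermudan option in a Black–Scholes model with $d$ Brownian factors is priced by restricting its payoff to a random union of $m$-dimensional spheres and solving the pricing problem there. For every square integrable payoff, the root mean square error is at most $6/\sqrt{m-4}$ times the $L^2$ norm of the maximal payoff. The bound does not involve $d$, the correlations, the exercise dates or any smoothness. Together with an entropy argument, it determines how large a grid has to be. With $N\ge\varepsilon^{-4}$ equidistant dates, the smallest random Markov chain which is drawn independently of the contract, and which prices each contract to accuracy $\varepsilon$, has $N^{\Theta(\min\{d,\varepsilon^{-2}\})}$ states. For such grids the curse of dimensionality thus ends at $d\approx\varepsilon^{-2}$.

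**Keywords:** Optimal stopping, Bermudan options, Snell envelope, dimension reduction, curse of dimensionality, Markov chain approximation.

## 1 Introduction

Bermudan contracts on a few assets are routinely priced on a grid, by trees or finite differences. With many assets one usually turns to the regression method of Longstaff and Schwartz [14], which needs basis functions suited to the contract. Hamdi and Marcus [10] sought to remove this handcrafting by penalizing the residual of the pricing PDE instead. Since the residual is evaluated on a grid, they expected the curse of dimensionality to return, and they left open how the cost grows with the dimension. Behind this lies a more basic question: must a grid which is not tailored to the contract resolve all the dimensions of the model?

The known general bounds are exponential either in the dimension $d$ or in the number $N$ of dates. Random trees [4] are of the second kind. Quantization trees [1] and stochastic meshes [5] are of the first. For instance, the cost bound for the mesh of Belomestny, Kaledin and Schoenmakers [2] contains the factor $N^{d+7}$. The random grid of Rust [18] escapes the curse only for nearly degenerate dynamics [3]. Reductions to low-dimensional PDEs by principal components [16], [12] rely on a few dominant factors.

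In this paper the question is answered for the Black–Scholes model. A Monte Carlo step draws an $m$-dimensional *section* of the state space, and a PDE step solves the stopping problem for the heat equation on that section. The section is a finite union of spheres, and one sphere is enough for Lipschitz payoffs. The error is of order $m^{-1/2}$ for all square integrable payoffs, uniformly in $d$ and in the exercise dates (Theorem 1). Averaging over sections also gives a hedge and an exercise rule.

Discretizing the section gives a Markov chain with $N^{O(\varepsilon^{-2})}$ states and accuracy $\varepsilon$, whatever $d$ is. No other contract-independent chain does essentially better. For $N\ge\varepsilon^{-4}$ equidistant dates, the minimal exponent of $N$ is of the exact order $\min\{d,\varepsilon^{-2}\}$ (Theorem 2). To our knowledge both theorems are new.

The closest earlier work comes from outside finance. Ghazi, Kamath and Raghavendra [7] use the same restriction of a function to a random sphere. They show that it preserves the expected product of two bounded functions of $\rho$-correlated Gaussian vectors, in a dimension exponential in a power of $1/\varepsilon$ and $1/(1-\rho)$. In option pricing $1/(1-\rho)$ is of order $N$, and there are $N$ nonlinear steps. The new ingredient here is an estimate which is uniform in $\rho$, in a norm that makes the errors from different dates add in squares. Related ideas appear in the sampling of sets by random subspheres [13] and in the integral geometry of capacities [15].

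The results have limitations. They concern constant volatilities and correlations, although Theorem 1 extends to common stochastic factors. The grids are far too large for practical use at small $\varepsilon$. Nor is a faster pricing algorithm claimed. The nested simulation method of Chen and Goldberg [6] already has a cost polynomial in $N$ at fixed accuracy, but it produces neither a reduced PDE nor a grid.

Section 2 fixes the setting. Section 3 describes the method and proves the error bound. Section 4 determines the size of the grid. Two examples are given in Section 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm on the space at hand.

### 2.1 Asset dynamics

Under the martingale measure, let

$$S^{(i)}_t=S^{(i)}_0\exp\big((r-\tfrac12|\sigma_i|^2)t+\langle\sigma_i,W_t\rangle\big),$$

where $W$ is a standard Brownian motion in $\mathbb R^d$ and the vectors $\sigma_i$ are arbitrary. The exercise dates are $0<t_1<\dots<t_N=T$, and $t_0=0$. A discounted payoff at $t_k$ is then a function $g_k$ of

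$$Z_k=W_{t_k}/\sqrt{t_k},$$

which has the standard Gaussian law $\gamma$. Put

$$s_k=\tfrac12\log\frac{t_{k+1}}{t_k},\qquad \theta_k=\tanh s_k=\frac{t_{k+1}-t_k}{t_{k+1}+t_k},\qquad 0\le k<N,$$

so that $s_0=\infty$ and $\sum_k\theta_k\le\min\{N,1+\frac12\log(T/t_1)\}$. Write $P_kf(z)=\mathbb E[f(Z_{k+1})\mid Z_k=z]$, with $P_0f=\int f\,d\gamma$.

### 2.2 Stopping times

A *Bermudan contract* is a sequence of Borel functions $g_k\ge0$ such that

$$\|g\|_*=\big(\mathbb E\max_k g_k(Z_k)^2\big)^{1/2}<\infty .$$

Its price $v_0=\sup_\tau\mathbb E\,g_\tau(Z_\tau)$ is given by the Snell envelope

$$v_N=g_N,\qquad v_k(z)=\Phi_k\big(z,P_kv_{k+1}(z)\big),\quad 0\le k<N,\tag{1}$$

where $\Phi_0(z,a)=a$ and $\Phi_k(z,a)=\max\{g_k(z),a\}$ for $k\ge1$.

A *contract* will mean any recursion (1) in which $g_N\in L^2(\gamma)$, $\Phi_0(z,a)=a$, and each $\Phi_k$ is Borel, 1-Lipschitz in $a$ and satisfies $\Phi_k(\cdot,0)\in L^2(\gamma)$. This includes game options and knock-out options.

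For a sequence $f=(f_1,\dots,f_N)$ in $L^2(\gamma)$, define the martingale

$$M^f_k=\sum_{j<k}\big(f_{j+1}(Z_{j+1})-P_jf_{j+1}(Z_j)\big).$$

Its terminal variance is

$$\Lambda(f)^2=\sum_{k<N}\Lambda_k(f_{k+1})^2,\qquad\text{where }\Lambda_k(h)^2=\|h\|^2-\|P_kh\|^2 .$$

In particular, $\Lambda(v)$ is the standard deviation of the gain from hedging the contract.

**Lemma 1.** *For a Bermudan contract, $\Lambda(v)\le2\|g\|_*$. If each payoff is an $L$-Lipschitz function of $W_{t_k}$, then $\Lambda_k(v_{k+1})\le L\sqrt{t_{k+1}-t_k}$.*

*Proof.* Let $b_k=(v_k-P_kv_{k+1})(Z_k)\ge0$ for $1\le k<N$, and $b_N=v_N(Z_N)$. Then $B=\sum_kb_k=v_0+M^v_N$, and the conditional expectation of $\sum_{j\ge k}b_j$ at time $t_k$ is $v_k(Z_k)$. Since $v_k=g_k$ wherever $b_k>0$,

$$\mathbb EB^2\le2\sum_k\mathbb E[b_kv_k(Z_k)]\le2\|B\|\,\|g\|_* .$$

This gives the first claim. For the second, the recursion preserves the Lipschitz constant in $W$, and the Gaussian Poincaré inequality applies. $\square$

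### 2.3 Differential operators

The $P_k$ belong to the Ornstein–Uhlenbeck semigroup. Thus $L^2(\gamma)=\bigoplus_nH_n$, where $H_n$ is spanned by the Hermite polynomials of degree $n$, and $P_k=e^{-ns_k}$ on $H_n$ for $n\geq1$. If $Z,Z'$ are jointly Gaussian with laws $\gamma$ and cross-covariance $\rho I$, then

$$\mathbb E f(Z)f'(Z')=\rho^n\langle f,f'\rangle,\qquad f\in H_n,\ f'\in L^2(\gamma).\tag{2}$$

Fix integers $m\ge5$ and $J\ge1$. Let $\Delta$ be the Laplacian on the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$. The eigenvalues of $-\Delta/m$ are $\lambda_\ell=\ell(\ell+m-1)/m$, $\ell\ge0$. The reduced state space is

$$\mathcal X=\mathbb S^m\times\{1,\dots,J\}^{m+1},$$

with the uniform probability measure $\mu$. A point $y=(u,\omega)$ consists of a unit vector and a label $\omega_i$ for each coordinate $u_i$. Let $u$ move as a Brownian motion with generator $\Delta/m$, and redraw $\omega_i$ uniformly whenever $u_i$ vanishes. More precisely, after time $s$ the labels of the coordinates which have visited zero are independent and uniform, and the others are unchanged.

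For a set $I$ of coordinates, let $K_I$ be the space of functions of $(\omega_i)_{i\in I}$ with mean zero in each variable. Then $L^2(\mu)=\bigoplus_IL^2(\mathbb S^m)\otimes K_I$. On the summand $I$, the transition operator is the heat semigroup killed on $\bigcup_{i\in I}\{u_i=0\}$. It is therefore $e^{-sA}$, where $A$ is the direct sum of the operators $-\Delta/m$ with these Dirichlet conditions. Let $A^\circ$ be $-\Delta/m$ on $L^2(\mu)$ without Dirichlet conditions. Three facts will be used.

* **(A1)** The kernel of $A$ consists of the constants, and the rest of its spectrum lies in $[1,\infty)$. Indeed $\lambda_1=1$, which is also the first Dirichlet eigenvalue of a hemisphere.
* **(A2)** The quadratic form of $A$ is a restriction of that of $A^\circ$. Hence $(1+A)^{-1}\le(1+A^\circ)^{-1}$ and $\operatorname{tr}e^{-sA}\le\operatorname{tr}e^{-sA^\circ}$.
* **(A3)** Suppose that $F$ is polynomial in $u$ and, for each $i$, does not depend on $\omega_i$ where $u_i=0$. Then its components satisfy the Dirichlet conditions, so the two forms agree at $F$.

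Write $Q_k=e^{-s_kA}$ and $\Pi F=\int F\,d\mu$, so that $Q_0=\Pi$.

## 3 Pricing

Draw independent standard Gaussian vectors $G_{i,j}\in\mathbb R^d$, for $0\le i\le m$ and $1\le j\le J$. The *random section* is the map

$$z(u,\omega)=\sum_{i=0}^mu_i\,G_{i,\omega_i}.$$

The contract is priced by the $m$-dimensional recursion

$$V_N(y)=g_N(z(y)),\qquad V_k(y)=\Phi_k\big(z(y),Q_kV_{k+1}(y)\big),\quad0\le k<N.\tag{3}$$

The estimate of the price is the number $V_0$. The dimension $d$ enters only when a payoff is evaluated.

For each $y$, the vector $z(y)$ has law $\gamma$. The restriction $Rf(y)=f(z(y))$ is therefore an isometry from $L^2(\gamma)$ into $L^2(\mathbb P\otimes\mu)$. From now on, norms of functions on the section include the expectation over $G$.

### 3.1 The error of the reduced problem

The first lemma says that $R$ maps an eigenfunction of the $d$-dimensional generator to an approximate eigenfunction of $A$. The relative error in the eigenvalue is of order $m^{-1/2}$ at all frequencies.

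**Lemma 2.** *Let $f\in H_n$, where $n\ge1$ and $\|f\|=1$, and let $\pi(B)=\|1_B(A)Rf\|^2$. Then*

$$\int_{\lambda>0}\frac{(\lambda-n)^2}{\lambda n}\,\pi(d\lambda)\le\frac{16}{m-4},\qquad n\,\pi(\{0\})\le\frac2{J(m+1)},$$

*and $\pi(\{0\})=0$ if $n$ is odd.*

*Proof.* Consider first the corresponding measure $\pi^\circ$ for $A^\circ$. For fixed $\omega$, the covariance of $Rf$ is $\langle u,u'\rangle^n$, by (2). Expand

$$x^n=\sum_\ell w_{n,\ell}\,C_\ell(x)$$

in the Gegenbauer polynomials of $\mathbb S^m$, normalized by $C_\ell(1)=1$. By the addition theorem, $\pi^\circ(\{\lambda_\ell\})=w_{n,\ell}$.

On zonal functions, $\Delta=(1-x^2)\partial_x^2-mx\partial_x$. Applying this to $x^n$ and comparing coefficients gives

$$\lambda_\ell\,w_{n,\ell}=(n+a_n)\,w_{n,\ell}-a_n\,w_{n-2,\ell},\qquad a_n=\frac{n(n-1)}m.\tag{4}$$

Summing over $\ell$ shows that $\pi^\circ$ has mean $n$. Taking $\ell=0$ shows that $w_{n,0}=0$ for odd $n$, and that $w_{n,0}=\frac{n-1}{n+m-1}w_{n-2,0}$ for even $n\geq2$. Hence $nw_{n,0}$ decreases along the even $n\ge2$, and

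$$nw_{n,0}\le\frac2{m+1}.\tag{5}$$

Next let $h_n=\sum_{\ell\ge1}w_{n,\ell}/\lambda_\ell$, so that $h_0=0$ and $h_1=1$. Dividing (4) by $\lambda_\ell$ and summing over $\ell\geq1$ gives

$$nh_n\le\frac{m+n(n-1)h_{n-2}}{m+n-1},\qquad n\geq2.$$

It follows by induction that $nh_n\le m/(m-4)$. This is clear for $n=1,2$. For $n\ge3$, the inequality $n(n-1)/(n-2)\le n+3$ bounds the numerator by $\frac m{m-4}(m+n-1)$. Therefore

$$\begin{aligned}\int\frac{(\lambda-n)^2}{(1+\lambda)n}\,d\pi^\circ&\le nw_{n,0}+\sum_{\ell\ge1}w_{n,\ell}\Big(\frac{\lambda_\ell}n-2+\frac n{\lambda_\ell}\Big)\\&=nh_n-1+(n+2)w_{n,0}\le\frac8{m-4}.\end{aligned}\tag{6}$$

To pass to $\pi$, write

$$\frac{(\lambda-n)^2}{1+\lambda}=\lambda-2n-1+\frac{(n+1)^2}{1+\lambda}.$$

By (A3), $\pi$ and $\pi^\circ$ have the same mean. By (A2), the integral of $1/(1+\lambda)$ is no larger under $\pi$. So the bound (6) holds for $\pi$ as well. By (A1), $1/\lambda\le2/(1+\lambda)$ on the nonzero spectrum, and the first claim follows.

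Finally, by (2),

$$\pi(\{0\})=\iint\Big(\sum_iu_iu_i'1_{\{\omega_i=\omega_i'\}}\Big)^n d\mu\,d\mu .$$

Expand the power. Each monomial in the products $u_iu_i'$ has a nonnegative integral, and the indicators multiply it by at most $1/J$. Hence $\pi(\{0\})\le w_{n,0}/J$, and (5) completes the proof. $\square$

**Lemma 3.** *Let $f\in L^2(\gamma)$ and $r=(Q_kR-RP_k)f$. Then*

$$\big\|(1-Q_k^2)^{-1/2}(1-\Pi)r\big\|\le\frac{2\Lambda_k(f)}{\sqrt{m-4}},\qquad\|\Pi r\|\le\sqrt{\frac{\theta_k}{J(m+1)}}\,\Lambda_k(f).$$

*Proof.* By (2), the spaces $RH_n$ remain mutually orthogonal after operators acting on $y$ are applied to them. Constants give $r=0$. It is thus enough to treat a unit vector $f\in H_n$ with $n\ge1$. With $s=s_k$,

$$r=(e^{-sA}-e^{-sn})Rf,\qquad\Lambda_k(f)^2=1-e^{-2sn}.$$

For $a,b>0$,

$$\frac{(e^{-a}-e^{-b})^2}{(1-e^{-2a})(1-e^{-2b})}=\frac{\sinh^2\frac{a-b}2}{\sinh a\,\sinh b}\le\frac{(a-b)^2}{4ab}.$$

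The inequality holds because $\phi(x)=\sinh x/x$ is increasing on $[0,\infty)$, is at least 1, and satisfies $\phi(x/2)^2\le\phi(x)$. Take $a=s\lambda$ and $b=sn$. The step size cancels, and Lemma 2 gives the first bound. For $k=0$ its left side is zero.

For the second bound, $\|\Pi r\|^2=\pi(\{0\})\tanh(sn/2)\,\Lambda_k(f)^2$. This vanishes for $n=1$. For $n\ge2$, use $\tanh(sn/2)\le n\theta_k/2$ and Lemma 2. $\square$

**Theorem 1.** *For all $d$, all exercise dates, all $m\ge5$ and every contract,*

$$\max_{0\le k\le N}\|V_k-Rv_k\|\le\frac{2\Lambda(v)}{\sqrt{m-4}}+\frac1{\sqrt{J(m+1)}}\sum_{k<N}\sqrt{\theta_k}\,\Lambda_k(v_{k+1}).\tag{7}$$

*If $J\ge\sum_k\theta_k$, the right side is at most $3\Lambda(v)/\sqrt{m-4}$. In that case every Bermudan contract satisfies*

$$\big(\mathbb E\,|V_0-v_0|^2\big)^{1/2}\le\frac{6\,\|g\|_*}{\sqrt{m-4}}.$$

*Proof.* Put $e_k=V_k-Rv_k$ and $r_k=(Q_kR-RP_k)v_{k+1}$. Then $e_N=0$, and since $\Phi_k$ is 1-Lipschitz,

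$$|e_k|\le|Q_ke_{k+1}+r_k|.\tag{8}$$

Let $\alpha_k$ and $\beta_k$ be the two norms of $r_k$ estimated in Lemma 3. For real $e,r$ and $0\le q<1$, the Cauchy–Schwarz inequality gives

$$(qe+r)^2\le e^2+\frac{r^2}{1-q^2}.$$

Apply this in an eigenbasis of $A$, noting that $(1-\Pi)r_k$ has no constant component. The result is $\|Q_ke_{k+1}+(1-\Pi)r_k\|^2\le\|e_{k+1}\|^2+\alpha_k^2$. Hence

$$\|e_k\|\le\big(\|e_{k+1}\|^2+\alpha_k^2\big)^{1/2}+\beta_k.\tag{9}$$

By backward induction, $\|e_k\|\le(\sum_{j\ge k}\alpha_j^2)^{1/2}+\sum_{j\ge k}\beta_j$, and Lemma 3 gives (7). The other claims follow from the Cauchy–Schwarz inequality and Lemma 1. $\square$

### 3.2 Hedging and exercising

The solution on the section is carried back to $\mathbb R^d$ by the adjoint

$$R^*F(x)=\mathbb E[F\mid z(y)=x],$$

which averages over the sections through $x$.

It is useful to allow a control variate $f=(f_1,\dots,f_N)$ in $L^2(\gamma)$. Define $V^f$ as in (3), with $Q_kV_{k+1}$ replaced by

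$$RP_kf_{k+1}+Q_k\big(V^f_{k+1}-Rf_{k+1}\big),$$

and put $\mathcal Tf=(R^*V^f_k)_{k=1}^N$. The choice $f=0$ gives (3).

**Proposition 1.** *If $m\ge12$ and $J\ge\sum_k\theta_k$, then for every contract and every $f$,*

$$\|V_0^f-v_0\|\le\frac{3\Lambda(v-f)}{\sqrt{m-4}},\qquad\Lambda(v-\mathcal Tf)\le\frac{14\,\Lambda(v-f)}{\sqrt{m-4}}.$$

*Proof.* The error $e_k=V^f_k-Rv_k$ satisfies (8) with $r_k=(Q_kR-RP_k)(v-f)_{k+1}$. Put $\eta=\Lambda(v-f)/\sqrt{m-4}$. As in Theorem 1, $\sum\alpha_k^2\le4\eta^2$, $\sum\beta_k\le\eta$ and $\|e_k\|\le3\eta$.

Let $D_k=\|(1-Q_k^2)^{1/2}e_{k+1}\|$ and $D^2=\sum_k D_k^2$. Expanding the square in (8) gives

$$\|e_k\|^2\le\|e_{k+1}\|^2-D_k^2+2D_k\alpha_k+2\|e_{k+1}\|\beta_k+\alpha_k^2+\beta_k^2 .$$

Summing over $k$ yields $D^2\le4\eta D+11\eta^2$, so $D\le6\eta$.

Now let $h\in L^2(\gamma)$ be a unit vector and $F=R(1-P_k^2)^{1/2}h$. We have

$$\frac{1-e^{-2s_kn}}{1-e^{-2s_k\lambda}}\le\max\Big\{1,\frac n\lambda\Big\}\le2+\frac{(\lambda-n)^2}{\lambda n},\qquad1-e^{-2s_kn}\le2n\theta_k .$$

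Lemma 2, applied to each Hermite component of $h$, therefore gives

$$\|(1-Q_k^2)^{-1/2}(1-\Pi)F\|\le2,\qquad\|\Pi F\|\le2\sqrt{\frac{\theta_k}{J(m+1)}}.$$

Since $\Lambda_k(R^*e_{k+1})=\sup_h\langle F,e_{k+1}\rangle$, it follows that

$$\Lambda_k(R^*e_{k+1})\le2D_k+6\eta\sqrt{\frac{\theta_k}{J(m+1)}}.$$

As $\mathcal Tf-v=R^*e$, we get $\Lambda(v-\mathcal Tf)\le12\eta+6\eta/\sqrt{13}\le14\eta$. $\square$

In particular, for $m=800$ the iterates of $\mathcal T$ halve the error at each step. Averages of solutions in one fixed dimension thus recover the exact price in every dimension. For linear problems, iterated control variates of a different kind are studied in [8].

The next result uses the dual bound of [17] and [11], and a pathwise threshold rule in the spirit of [6].

**Corollary 1.** *Under the assumptions of Proposition 1, consider a Bermudan contract and let $\bar M=M^{\mathcal T0}$. Then*

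$$0\le\mathbb E\max_k\big(g_k(Z_k)-\bar M_k\big)-v_0\le\frac{56\,\|g\|_*}{\sqrt{m-4}}.$$

*Let $a=m^{-1/4}\|g\|_*$ and $p\in[v_0-2a,v_0-a]$. Let $\tau$ be the first $k$ with $g_k(Z_k)-\bar M_k\ge p$, or $N$ if there is none. Then $\mathbb Eg_\tau(Z_\tau)\ge v_0-Ca$.*

*Proof.* We may assume $\|g\|_*>0$. By Doob's inequality, Proposition 1 and Lemma 1, $H=\max_k|\bar M_k-M^v_k|$ satisfies $\|H\|\le56\|g\|_*/\sqrt{m-4}$. Moreover, $\max_k(g_k(Z_k)-M^v_k)=v_0$ almost surely. Together with optional sampling, this gives the first claim.

It also shows that the level $p$ is reached whenever $H\le a$. Hence

$$\mathbb Eg_\tau(Z_\tau)=\mathbb E\big[g_\tau(Z_\tau)-\bar M_\tau\big]\ge p-\mathbb E\big[(|p|+|\bar M_N|)1_{\{H>a\}}\big]\ge p-C\|g\|_*\frac{\|H\|}a .\qquad\square$$

### 3.3 Common factors

Let $(Y_k)$ be a Markov chain which is independent of $W$ and has a fixed starting point. Replace $t_k$ by a strictly increasing random clock which is a function of $Y_k$, with $t_0=0$, and let the payoffs depend on $(Y_k,Z_k)$. This covers, for example, stochastic interest rates and a stochastic volatility shared by all assets. In (3), keep $Y_k$ as a state variable and replace $Q_kV_{k+1}$ by $\mathbb E[e^{-s_kA}V_{k+1}(Y_{k+1},\cdot)\mid Y_k]$, where the expectation is over $Y_{k+1}$.

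**Proposition 2.** *In this model, with $J=N$, every Bermudan contract satisfies $\|V_0-v_0\|\le6\|g\|_*/\sqrt{m-4}$.*

*Proof.* Given $Y$, the sequence $(Z_k)$ is as before. Include the expectation over $Y$ in all norms and apply Lemma 3 conditionally on $(Y_k,Y_{k+1})$. By Jensen's inequality, (9) still holds. In the bounds for $\alpha_k$ and $\beta_k$, use $\theta_k\le1$. The role of $\Lambda_k(v_{k+1})^2$ is played by $\mathbb E\operatorname{Var}(v_{k+1}\mid Z_k,Y_k,Y_{k+1})$. This is at most the variance of the martingale increment of the Snell envelope, to which the proof of Lemma 1 applies unchanged. $\square$

## 4 The size of the grid

We return to the model of Section 2.1, with $t_k=kT/N$ and $N\ge2$.

A *lattice* is a finite Markov chain $\xi_1,\dots,\xi_N$, each of whose states carries a point of $\mathbb R^d$ that stands for $Z_k$. Its *size* is the number of states, summed over the dates. Backward induction on the lattice gives a price $\hat v_0$. Trees, quantization grids, meshes with normalized weights and finite difference schemes with stochastic weights are all lattices.

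A random lattice, drawn without knowledge of the contract, is called *$\varepsilon$-accurate* if

$$\mathbb E|\hat v_0-v_0|\le\varepsilon\|g\|_*\quad\text{for every Bermudan contract.}$$

Let $n(d,N,\varepsilon)$ be the least $n$ for which some $\varepsilon$-accurate lattice has size at most $n$ almost surely.

**Theorem 2.** *For all $d\ge1$, $0<\varepsilon<1$ and $N\ge\varepsilon^{-4}$,*

$$N^{c\min\{d,\varepsilon^{-2}\}}\le n(d,N,\varepsilon)\le N^{C\min\{d,\varepsilon^{-2}\}}.$$

*With an extra factor $\varepsilon^{-4}$, the upper bound holds for all $N\ge2$.*

### 4.1 Choosing the grid

The section is discretized by a variant of the stochastic mesh (cf. [5], [2]).

**Lemma 4.** *Let $V_k$ be a square integrable Snell envelope for Markov kernels $Q_k$ on a probability space $(\mathcal X,\mu)$. Suppose that the kernels have symmetric densities $q_k$, with $q_0=1$ and $\iint q_k^2\le\chi$. If $\eta=(\chi/n)^{1/4}\le1/N$, there is a random lattice in $\mathcal X$, independent of the payoffs and with $n+1$ states per date, such that*

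$$\mathbb E|\hat V_0-V_0|\le14\,\eta\sum_{k\ge1}\|V_k\|_{L^2(\mu)}.$$

*Proof.* For each date, draw independent points $y_0,\dots,y_n$ from $\mu$. From a point $y$ at the preceding date, move to $y_j$ with probability

$$p_j=\frac{q(y,y_j)}{n\max\{1,\bar q\}}\quad(j\ge1),\qquad p_0=(1-\bar q)^+,\qquad\text{where }\bar q=\frac1n\sum_{j\ge1}q(y,y_j).$$

Let $y$ be independent of the points, with law $\mu$. Then $\|\bar q-1\|\le\sqrt{\chi/n}\le\eta$. Splitting $q$ at the level $\kappa=\sqrt{n\chi}$ gives, for $F\in L^2(\mu)$,

$$\mathbb E\Big|\frac1n\sum_{j\ge1}q(y,y_j)F(y_j)-QF(y)\Big|\le\Big(\sqrt{\kappa/n}+2\sqrt{\chi/\kappa}\Big)\|F\|=3\eta\|F\|.$$

The normalization and the term $j=0$ each add at most $\eta\|F\|$. Thus

$$\mathbb E\Big|\sum_{j\ge0}p_jF(y_j)-QF(y)\Big|\le5\eta\|F\|,\qquad\mathbb E\sum_{j\ge0}p_j|F(y_j)|\le(1+\eta)\|F\|_{L^1}.$$

The lattice recursion defines $\hat V_{k+1}$ on all of $\mathcal X$, and this function is independent of the points drawn for date $k+1$. Hence

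$$\mathbb E\|\hat V_k-V_k\|_{L^1}\le(1+\eta)\,\mathbb E\|\hat V_{k+1}-V_{k+1}\|_{L^1}+5\eta\|V_{k+1}\|.$$

Since $(1+\eta)^N\le e$, the lemma follows. $\square$

*Proof of the upper bound in Theorem 2.* Note that $1-e^{-2s_k}\ge1/N$ and $\|v_k\|\le\|g\|_*$.

If $d\le\varepsilon^{-2}$, apply Lemma 4 directly to $(\mathbb R^d,\gamma)$. Here $\operatorname{tr}P_k^2\le N^d$, so $\chi=N^d$ will do.

Otherwise take $m=4+\lceil144\varepsilon^{-2}\rceil$ and $J=N$. By Theorem 1, the section contributes an error of at most $\varepsilon\|g\|_*/2$, and $\|V_k\|\le2\|g\|_*$. Apply Lemma 4 conditionally on $G$. The multiplicities of the eigenvalues $\lambda_\ell\ge\ell$ have the generating function $(1+x)/(1-x)^m$. By (A2), $\operatorname{tr}Q_k^2\le2N^{2m+1}$, and we take this as $\chi$.

In both cases, $n=\lceil\chi(56N/\varepsilon)^4\rceil$ makes the mesh error at most $\varepsilon\|g\|_*/2$. The size is $N(n+1)$. $\square$

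### 4.2 No smaller grid exists

Accurate prices force the increments of the lattice to spread over many nearly orthogonal directions. Each increment can then be recognized from the terminal state, which must therefore have large entropy.

By scaling, let $t_k=k$. Let $X_k$ be $\sqrt k$ times the point carried by $\xi_k$, so that $X_k$ stands for $W_k$. Let $\mathcal G_k$ be generated by the lattice and $\xi_1,\dots,\xi_k$. For $1\le k<l\le N$, let $\nu_{k,l}$ be the law of $(X_l-X_k)/\sqrt{d(l-k)}$ given $\mathcal G_k$. Its Brownian counterpart is $\nu=\mathcal N(0,I/d)$.

For a signed measure $\zeta$ and $b\in\{1,2\}$, consider the kernel norm (cf. [9])

$$|\zeta|_b^2=\iint e^{-b|x-x'|^2/2}\,d\zeta\,d\zeta=\sum_{j\ge0}\frac{b^j}{j!}\Big\|\int e^{-b|x|^2/2}x^{\otimes j}\,d\zeta\Big\|_{HS}^2.\tag{10}$$

**Lemma 5.** *An $\varepsilon$-accurate lattice satisfies $\mathbb E|\nu_{k,l}-\nu|_b\le9\varepsilon$ for all $k<l$ and $b\in\{1,2\}$.*

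*Proof.* Let $f\ge0$ with $f(W_l)\in L^2$, and put $\tilde f(x)=\mathbb Ef(x+W_{l-k})$. Consider three contracts. The first pays $\tilde f(W_k)$ at date $k$, the second pays $f(W_l)$ at date $l$, and the third offers both. All other payoffs are zero.

The three true prices are equal. Since $|a-a'|=2\max\{a,a'\}-a-a'$, the discrepancy

$$\mathcal D(f)=\mathbb E\big|\mathbb E[f(X_l)\mid\mathcal G_k]-\tilde f(X_k)\big|$$

is at most twice the mean pricing error of the third contract plus those of the other two. Hence $\mathcal D(f)\le(2\sqrt2+2)\varepsilon\|f(W_l)\|$. Splitting into positive and negative parts gives $\mathcal D(f)\le7\varepsilon\|f(W_l)\|$ for signed $f$.

Now let $f$ be a continuous centred Gaussian field, independent of everything else, with covariance $\exp\big(-b|x-x'|^2/(2d(l-k))\big)$. Given $\mathcal G_k$, the difference inside $\mathcal D(f)$ is a centred Gaussian variable with standard deviation $|\nu_{k,l}-\nu|_b$. Averaging over $f$ gives $\sqrt{2/\pi}\;\mathbb E|\nu_{k,l}-\nu|_b\le7\varepsilon$. $\square$

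**Lemma 6.** *Let $\min\{d,N\}^{-1/2}\le\delta\le1$. Suppose that a random lattice of size at most $n$ satisfies $\mathbb E|\nu_{k,l}-\nu|_b\le9\delta$ for all $k<l$ and $b\in\{1,2\}$. Then*

$$\log n\ge c\,\delta^{-2}\log(2N\delta^2).$$

*Proof.* Let $c_0\le1/8$ be a small absolute constant, fixed below. If $c_0\delta^{-2}<1$, the claim follows from $n\ge N$. Otherwise let $K$ be the power of two in $(c_0\delta^{-2}/2,\,c_0\delta^{-2}]$.

Fix a power of two $h\le N/(4K)$ and consider the dates $k_j=N-(2K-j)h$ for $0\le j\le2K$. For $j<2K$ and an interval $I$ of such indices, put

$$U_j=\frac{X_{k_{j+1}}-X_{k_j}}{\sqrt{dh}},\qquad U_I=\sum_{j\in I}U_j .$$

Call $I$ *good* if $|U_I|^2/|I|\in[\frac12,2]$, and let $\bar U_I=U_I1_{\{I\text{ good}\}}$. Let $\Gamma_I$ be the conditional expectation of $\bar U_I\bar U_I^\top$ given $\mathcal G$ at the starting date of $I$.

*Step 1: the increments are spread out.* We claim that

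$$\mathbb P(I\text{ not good})\le C\delta,\qquad\mathbb E\|\Gamma_I\|_{HS}\le C\delta|I|.\tag{11}$$

The function $(e^{-|x|^2/2}-e^{-1/2})^2$ has $\nu$-integral at most $1/(2d)$. By the terms $j=0$ in (10), for $b=1$ and $b=2$, its expected integral under $\nu_{k,l}$ is at most $C\delta$. Markov's inequality gives the first claim.

The matrix $\int e^{-|x|^2/2}xx^\top d\nu$ has Hilbert–Schmidt norm at most $d^{-1/2}$. By the term $j=2$ in (10), its analogue under $\nu_{k,l}$ has expected norm at most $C\delta$. When $k,l$ are the end dates of $I$, this analogue dominates $e^{-1}\Gamma_I/|I|$ in the positive semidefinite order. This gives the second claim.

*Step 2: an increment is not undone later.* Let $I$ and $I'$ be the left and right halves of a dyadic interval, each of length $a\le K$. Put $S_I=\sum_{j\in I}\bar U_j\bar U_j^\top$. The difference $S_I-\sum_{j\in I}\Gamma_j$ is a sum of martingale differences, and $|\bar U_j|^2\le2$. Hence

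$$\mathbb E\|S_I\|_{HS}\le C\delta a+2\sqrt a\le C\sqrt a .$$

Condition on the starting date of $I'$ and use the Cauchy–Schwarz inequality:

$$\mathbb E\sum_{j\in I}|\langle\bar U_j,\bar U_{I'}\rangle|\le\mathbb E\big(a\operatorname{tr}(S_I\Gamma_{I'})\big)^{1/2}\le\big(a\,\mathbb E\|S_I\|_{HS}\,\mathbb E\|\Gamma_{I'}\|_{HS}\big)^{1/2}\le Ca(\delta^2a)^{1/4}.$$

Let $O_j=U_j+\dots+U_{2K-1}$ be the displacement up to maturity. The set $\{j+1,\dots,2K-1\}$ is the disjoint union of those right halves $I'$ whose left half contains $j$, and there is at most one of each length. Sum the last display over all left halves $I\subset[0,K)$. The sum over the lengths $a$ is geometric, so the total is at most $CK(\delta^2K)^{1/4}$.

By (11), the probability that $\{j\}$ or one of its intervals $I'$ is not good is at most $C\delta\log(2K)\le C(\delta^2K)^{1/4}$. Since $\langle U_j,O_j\rangle=|U_j|^2+\langle U_j,O_{j+1}\rangle$, Markov's inequality gives

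$$\frac1K\sum_{j<K}\mathbb P\big(\langle U_j,O_j\rangle\ge\tfrac14\big)\ge1-C(\delta^2K)^{1/4}.\tag{12}$$

*Step 3: a resampled increment is not aligned with the displacement.* Redraw $\xi_{k_{j+1}}$ given $\mathcal G_{k_j}$, independently of the actual future, and let $U_j'$ be the resulting increment. Let $I=\{j,\dots,2K-1\}$. The conditional second moment of $\langle\bar U_j',\bar U_I\rangle$ is $\operatorname{tr}(\Gamma_j\Gamma_I)$. By (11) and the Cauchy–Schwarz inequality, its mean absolute value is at most $C\delta\sqrt K$. Hence

$$\mathbb P\big(\langle U_j',O_j\rangle\ge\tfrac14\big)\le C\delta\sqrt K.\tag{13}$$

*Step 4: entropy.* Fix $c_0$ so small that the probabilities in (12) and (13) differ by at least $1/2$ on average over $j<K$. Let $\mathcal H(k)$ be the entropy of $\xi_N$ given $\xi_k$ and the lattice. By the Markov property, $\mathcal H(k_j)-\mathcal H(k_{j+1})$ is the conditional mutual information of $\xi_{k_{j+1}}$ and $\xi_N$ given $\xi_{k_j}$ and the lattice. This is the relative entropy between the two joint laws compared in (12) and (13). Pinsker's and Jensen's inequalities therefore give

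$$\mathcal H(N-2Kh)-\mathcal H(N-Kh)\ge K/2 .$$

These differences telescope over $h=1,2,4,\dots$. There are at least $\log_2(N/(4K))\ge\log_2(2N\delta^2)$ admissible values of $h$, and $0\le\mathcal H\le\log n$. $\square$

*Proof of the lower bound in Theorem 2.* Combine Lemmas 5 and 6, with $\delta=\max\{\varepsilon,d^{-1/2}\}$. Since $N\ge\varepsilon^{-4}$, we have $N\delta^2\ge\sqrt N$. $\square$

It follows that the rate $m^{-1/2}$ in Theorem 1 cannot be improved, even with $J=N$. By Section 4.1, a better rate would give lattices smaller than Theorem 2 permits.

Large lattices are needed even if only regular payoffs are to be priced.

**Corollary 2.** *Let $d\ge N$. Consider the Bermudan contracts whose payoffs lie in $[0,1]$ and are $T^{-1/2}$-Lipschitz functions of $W_{t_k}$. If a random lattice of size at most $n$ prices each of them with mean absolute error at most $N^{-3/2}$, then $n\ge e^{cN}$.*

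*Proof.* Let $T=N$. In the proof of Lemma 5, use

$$f(x)=\frac{1+\cos(\langle w,x\rangle+\varphi)}{2\sqrt N(1+|w|)},$$

for which $\mathcal D(f)\le4N^{-3/2}$. Let $\varphi$ be uniform on $[0,2\pi]$, and let $w$ be centred Gaussian with covariance $bI/(d(l-k))$, so that $\mathbb E|w|\le\sqrt2$.

Denote by $B$ the difference inside $\mathcal D$ for the cosine alone. Then $|B|\le2$ and $\mathbb E|B|\le20/N$. The Fourier representation of the Gaussian kernel gives $\mathbb E|\nu_{k,l}-\nu|_b^2=2\,\mathbb EB^2\le80/N$. Lemma 6 applies with $\delta=N^{-1/2}$. $\square$

## 5 Examples

### 5.1 Basket put

Let the discounted payoff be $\psi(t,W_t)$, where $\psi\ge0$ is bounded, continuous and $L$-Lipschitz in space. Take $J=1$. The section is then the single sphere $z(u)=Gu$, where $G$ is a $d\times(m+1)$ Gaussian matrix. Since

$$\sqrt{\theta_k(t_{k+1}-t_k)}\le\sqrt2\,\big(\sqrt{t_{k+1}}-\sqrt{t_k}\big),$$

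Lemma 1 and (7) give

$$\big(\mathbb E|V_0-v_0|^2\big)^{1/2}\le(2+\sqrt2)\,L\sqrt{\frac T{m-4}}\tag{14}$$

for any exercise dates.

Refine the dates dyadically. In both models the Bermudan prices converge to the American price, as is seen by rounding stopping times up and using dominated convergence. By Fatou's lemma, (14) therefore also holds for American options. The reduced problem is then the stopping problem associated with

$$\min\Big\{-\partial_tV-\frac1{2mt}\Delta V,\ \ V-\psi\big(t,\sqrt t\,Gu\big)\Big\}=0\quad\text{on }(0,T)\times\mathbb S^m .$$

Consider the put $e^{-rt}(1-\sum_ia_iS^{(i)}_t)^+$, with $a_i\ge0$ and $r\ge0$. The basket is below 1 wherever the payoff is positive, so $L=\max_i|\sigma_i|$ will do. The error thus depends on the largest volatility, but not on the number of assets or their correlations.

### 5.2 Bermudan digital

Let $g_k=1_{B_k}$ for arbitrary Borel sets $B_k\subset\mathbb R^d$. With $J\ge\sum_k\theta_k$, the error is at most $6/\sqrt{m-4}$, however irregular the sets and however many the dates.

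This example also shows why the labels are needed. Let $t_k=2^{k-N}T$, and let every $B_k$ be the half-space where the first coordinate exceeds $a$. The true price tends to 1 as $N\to\infty$, since $(Z_k)$ is then an ergodic autoregression. With $J=1$, the reduced price is zero unless the first row of $G$ has norm greater than $a$, which is unlikely for large $a$. A single sphere therefore cannot give a bound which is uniform in both the payoffs and the dates.

## 6 Conclusions

In the Black–Scholes model, the dimension in which a Bermudan pricing problem has to be solved is bounded in terms of the accuracy alone. A random section of dimension of order $\varepsilon^{-2}$ suffices for every square integrable payoff, and no basis functions, smoothing parameter or dominant factors are required.

For lattices, this settles the concern about grids raised in [10]. With $N\geq\varepsilon^{-4}$ equidistant dates, the size of a contract-independent lattice grows exponentially with $d$ until $d$ is of order $\varepsilon^{-2}$. Beyond that point, the order of the exponent no longer changes.

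The lower bound does not cover schemes with signed weights, such as the penalized regression of [10], or grids adapted to the payoff. The upper bound uses the Gaussian structure through (2). Whether a similar reduction exists for general uniformly elliptic diffusions remains open.
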